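# The Price of Confidence: Tight Query Bounds for Local Backdoor Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local backdoor mitigator labels one input by querying an untrusted model at other points. Goldwasser, Shafer, Vafa and Vaikuntanathan constructed such a mitigator for labels close to a degree-$d$ polynomial on a convex body in $\mathbb R^n$. It reaches failure probability $2^{-s}$ by repeating a one-dimensional interpolation, at a cost of $O(ds)$ queries. We ask whether the degree and the security level must multiply.

The answer depends on the dimension. Consider mitigators that, like theirs, use no labeled samples, and fix a small constant corruption rate. When $s\le\mathrm{poly}(n)$, we prove that $\Theta(ds)$ queries are necessary and sufficient. The lower bound allows adaptive queries and any finite loss of precision, and polynomially many labeled samples weaken it by only a logarithmic factor. When $n$ is fixed, repetition is not optimal, and the query complexity is $\Theta(s+d\,s^{1-1/n})$. The optimal mitigator queries along a random algebraic curve. Its analysis rests on a Remez inequality whose constant does not depend on the degree of that curve.

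## 1 Introduction

### 1.1 Research Question

A model bought from an untrusted vendor can be accurate on average and still contain a backdoor. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV24] showed that random self-reducibility can neutralize backdoors that nobody can find. Their *local mitigators* run once per input, so the defender pays their query cost on every prediction. Their security definition also demands a negligible failure probability. The cost of each additional bit of security is therefore a basic parameter of the defense.

**Example 1.1 (Repetition along rays).** Suppose that the labels are within $\delta_0$ of a degree-$d$ polynomial, and the model is within $\delta_0$ of the labels, each except with probability $\varepsilon\le1/(20d)$. The mitigator of [GSVV24] queries $d+1$ points on a random ray from the input $x^*$ and extrapolates to $x^*$. The median over $O(s)$ rays has error at most $4(80nd^2)^d\delta_0$, except with probability $2^{-s}$. The total cost is $O(ds)$ queries. ∎

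The obvious obstructions account for only $d+s$ queries. In the classical setting of self-correction, that many can suffice.

**Example 1.2 (Large finite fields).** Over a finite field $\mathbb F$, the other points of a random parabola through $x^*$ are pairwise independent [GS92]. So the parabola contains about the right fraction of errors, except with probability $O(1/|\mathbb F|)$. If $\mathbb F$ is large enough, decoding from $O(d+s)$ random points of one parabola fails with probability at most $2^{-s}$. ∎

> **Question 1.** How many queries does local mitigation need for $s$ bits of security at degree $d$? Can the cost $ds$ be reduced to $d+s$?

### 1.2 Our Contributions

We answer Question 1 up to constant factors, both in high dimension and in fixed dimension. All results hold for every convex body.

**A Lower Bound for Local Mitigation.** Theorem 4.1 gives a query lower bound in every dimension. If $s,1/\varepsilon\le\mathrm{poly}(n)$, the bound is $\Omega(ds/\log(1/\varepsilon))$. With $m\le\mathrm{poly}(n)$ labeled samples, queries and samples together must number $\Omega(ds/\log((m+1)/\varepsilon))$. The bound holds under the security definition of [GSVV24] itself, which lets the defender choose the canonical function and does not require recovery of the polynomial.

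**Optimal Mitigation in High Dimension.** A routine variant of Example 1.1 uses $O(d\lceil s/\log(1/\varepsilon)\rceil)$ queries for every $\varepsilon\le1/100$ (Theorem 5.1). So in high dimension, at the tolerance $1/(20d)$ of [GSVV24], their query count can be improved by a factor of order $\log d$ and no more.

**Optimal Mitigation in Fixed Dimension.** For fixed $n$, Theorem 5.2 gives a mitigator with $O(s+ds^{1-1/n})$ queries, matching Theorem 4.1. It tolerates a constant $\varepsilon$ and loses a factor $e^{O(d)}$ in precision. For instance, in the plane with $s=d$, both repetition and relearning the polynomial cost order $d^2$, while the optimum is $\Theta(d^{3/2})$.

These are results about query complexity. We allow exact computation with real numbers and make no claim about running time.

### 1.3 Related Works

**Lower bounds for mitigation.** [GSVV24] show that mitigation is no cheaper than learning for unstructured labels. They also show that exact recovery of polynomials must lose a factor $n^{\Omega(d)}$ in precision. Neither result bounds the number of queries for polynomials, and we know of no earlier bound that answers Question 1.

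**Correction along curves.** Over finite fields, curves have long been used to reduce the failure probability of local correction [GS92, Guo13]. The closest work in spirit is that of Cramer, Xing and Yuan [CXY16], who use algebraic function fields to decode many points with high confidence. Grossman and Moshkovitz [GM15] study amplification without repetition in other settings.

**Real polynomials.** Robust regression [KKP17, ABBGK24] recovers the whole polynomial, which takes at least $\binom{n+d}{n}$ values. Local correction over the reals appears in [ABFKY23], and on the Boolean cube in [ABPSS24]. Remez inequalities on algebraic curves are known, with constants that depend on the curve (see [Yom14]).

**Borrowed tools.** Lemma 4.2 is a weak form of the splitting theorem of Lovitz and Petrov [LP21], for which we give a short direct proof. Lemma 4.3 is Forster's radial isotropic position [For02]. Our Remez inequality uses De Giorgi–Stampacchia truncation [Sta65] and a discretization in the style of Kanai [Kan85].

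## 2 Technical Overview

### 2.1 The Lower Bound

**Theorem (Informal version of Theorem 4.1).** *Let $\varepsilon$ be constant, and let $D$ satisfy $\binom{n+D}{n}\ge s/\varepsilon$. Then $s$ bits of security require $\Omega(s+ds/D)$ queries.*

One can take $D=O(1)$ in high dimension, and $D=O(s^{1/n})$ in fixed dimension.

*Proof idea.* The attacker adds a constant $\Delta$ to a very large random polynomial $h$ on a set $B$. Call a query *checked* if the values of a degree-$d$ polynomial at the other queries determine its value there. At an unchecked query, the corruption can be absorbed into $h$ and is invisible. The checked points among $q$ queries span only $H=O(qD/d)$ dimensions in the space of degree-$D$ features.

Let $B$ be a random slab in that space. If the slab is thick, the labels are best explained by $h+\Delta$, and accuracy forces the output to be near $h(x^*)+\Delta$. With probability $e^{-O(H)}$, a thin slab imitates a thick one on the relevant $H$ dimensions. A thin slab is a legal attack on the labels $h$. So the attacker steers the output with probability $e^{-O(qD/d)}$. ∎

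### 2.2 The Construction in Fixed Dimension

**Theorem (Informal version of Theorem 5.2).** *For fixed $n$, a mitigator with $O(s+ds^{1-1/n})$ queries achieves $s$ bits of security and precision $e^{O(d)}\delta_0$.*

*Proof idea.* A curve cut out by $n-1$ equations of degree $D$ has degree about $D^{n-1}$, but it has about $D^n$ free parameters. We use these parameters to move about $D^n$ short arcs of a periodic curve through $x^*$ almost independently. A small fixed set then covers many of the arcs only with probability $e^{-\Omega(D^n)}$. On the other hand, $O(dD^{n-1}+s)$ queries suffice to learn a degree-$d$ polynomial on the curve. We take $D\approx s^{1/n}$.

It remains to show that a polynomial bounded by $1$ on half of the arcs is at most $e^{O(d)}$ at $x^*$. We deduce this from a Sobolev inequality on the complex points of the curve. ∎

## 3 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $U$ is the uniform distribution on it. For $d\ge1$, $\mathcal P_d$ is the space of real polynomials of total degree at most $d$. We write $\log$ for the base-2 logarithm. All sets, functions and algorithms are measurable.

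**Definition 3.1 (Local mitigator).** A *local mitigator* $M$ is a randomized algorithm with input $x^*\in\mathcal X$. It draws at most $m$ independent samples from a distribution $\mathcal D$ on $\mathcal X\times\mathbb R$, makes at most $q$ adaptive queries to a function $f:\mathcal X\to\mathbb R$, and outputs $y^*\in\mathbb R$. It is *sample-free* if $m=0$.

The next definition is the cutoff loss security of [GSVV24], with the failure probability made explicit.

**Definition 3.2 (Security).** Let $\varepsilon,\delta_0,\delta_1>0$ and $s\in\mathbb N$. A pair $(\mathcal D,f)$ is *admissible* if $\mathcal D$ has marginal $U$ and, for some $h\in\mathcal P_d$,
$$\Pr_{(x,y)\sim\mathcal D}[|h(x)-y|>\delta_0]\le\varepsilon,\qquad \Pr_{(x,y)\sim\mathcal D}[|f(x)-y|>\delta_0]\le\varepsilon .$$
$M$ is *$(\varepsilon,\delta_0\to\delta_1)$-secure with $s$ bits* if there are functions $g_{\mathcal D}:\mathcal X\to\mathbb R$, not depending on $f$, such that every admissible pair satisfies:

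1. **Accuracy.** For $(x^*,y)\sim\mathcal D$, we have $\Pr[|y^*-y|>\delta_1]\le\varepsilon+2^{-s}$.
2. **Security.** For every $x^*\in\mathcal X$, we have $\Pr[|y^*-g_{\mathcal D}(x^*)|>\delta_1]\le2^{-s}$.

Taking $g_{\mathcal D}=h$ and using the triangle inequality gives a sufficient condition.

**Fact 3.3.** *Let $M$ be sample-free. Suppose that $\Pr[|y^*-h(x^*)|>\delta_1-\delta_0]\le2^{-s}$ for every $x^*$, every $h\in\mathcal P_d$, and every $f$ whose bad set $B=\{|f-h|>2\delta_0\}$ has $U(B)\le2\varepsilon$. Then $M$ is $(\varepsilon,\delta_0\to\delta_1)$-secure with $s$ bits.*

We use two standard results.

**Fact 3.4 (Remez inequality [BG73]).** *If $0\ne p\in\mathcal P_D$ and $t>0$, then $U(|p|\le t\sup_{\mathcal X}|p|)\le4n\,t^{1/D}$.*

**Fact 3.5 (Uniform convergence; see [AB99]).** *Let $\mathcal V$ be a $k$-dimensional vector space of real functions on a probability space. With probability at least $1-2^{-s}/3$, a sample of $O(k+s)$ independent points estimates $\Pr[|p|\le1]$ to within $1/4$, simultaneously for all $p\in\mathcal V$.*

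## 4 A Lower Bound for Local Mitigation

**Theorem 4.1.** *Let $0<\varepsilon\le1/4$, and let $\delta_0,\delta_1>0$ be arbitrary. Let $M$ be $(\varepsilon,\delta_0\to\delta_1)$-secure with $s$ bits, using $q$ queries and $m$ samples. Put $\Lambda=64(m+1)/\varepsilon$. If $s\ge40\log\Lambda$, and the integer $D\ge1$ satisfies $\binom{n+D}{n}\ge s/\varepsilon+100m^2$, then*
$$q+m\ \ge\ \max\Big\{1,\frac d{4D}\Big\}\cdot\frac{s}{10\log\Lambda}.$$

In this section, $N=\binom{n+D}{n}$, and $v(x)\in\mathbb R^N$ is the vector of monomials of degree at most $D$. We put
$$k=\max\Big\{1,\Big\lfloor\frac{d+1}{D+1}\Big\rfloor\Big\}\ \ge\ \max\Big\{1,\frac d{4D}\Big\}.$$

### 4.1 Two Lemmas on Polynomial Features

Let $Z\subset\mathbb R^n$ be finite. A point $z\in Z$ is *free* if some $p\in\mathcal P_d$ equals $1$ at $z$ and $0$ on the rest of $Z$. Otherwise $z$ is *checked*.

**Lemma 4.2.** *The vectors $v(z)$ of the checked points span a space of dimension at most $|Z|/k$.*

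*Proof.* This is trivial for $k=1$, so let $k\ge2$. Choose disjoint sets $S_1,\dots,S_k\subseteq Z$ such that $v(S_j)$ is a basis for the span of $v(Z\setminus\bigcup_{i<j}S_i)$. Their sizes do not increase, so $|S_k|\le|Z|/k$. We show that every $z\in Z$ with $v(z)\notin\operatorname{span}v(S_k)$ is free.

By duality, some polynomial of degree at most $D$ vanishes on $Z\setminus\bigcup_{j<k}S_j$ but not at $z$.

For each $j<k$, some polynomial of degree at most $D+1$ vanishes on $S_j\setminus\{z\}$ but not at $z$. This is clear if $v(z)\notin\operatorname{span}v(S_j\setminus\{z\})$. Otherwise, choose $y\in S_j\setminus\{z\}$ with a nonzero coefficient in the unique expansion of $v(z)$. Some polynomial of degree at most $D$ then vanishes on $S_j\setminus\{y\}$ but not at $z$. Multiply it by an affine function that vanishes at $y$ but not at $z$.

The product of these $k$ polynomials has degree at most $k(D+1)-1\le d$. It vanishes on $Z\setminus\{z\}$ but not at $z$. ∎

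**Lemma 4.3.** *There is an invertible matrix $A$ such that the unit vectors $\phi(x)=Av(x)/|Av(x)|$ satisfy $\mathbb E_U[\phi\phi^{\top}]=I/N$.*

*Proof.* By Fact 3.4, $\mathbb E_U\ln|\langle w,v\rangle|$ is bounded below over unit vectors $w$. Hence $\mathbb E_U\ln|Av|\ge\ln\|A\|-O(1)$, and the left side attains a minimum over matrices of determinant $1$. At a minimizer, differentiate along $e^{tB}A$. This gives $\mathbb E_U\langle B\phi,\phi\rangle=0$ for every traceless $B$, which is the claim. ∎

### 4.2 Proof of Theorem 4.1

Suppose for contradiction that $q+m<ks/(10\log\Lambda)$. We may assume that $M$ first draws exactly $m$ samples and then makes exactly $q$ distinct queries. Put
$$\mu=2^{-s},\qquad T=q+m+1,\qquad H=\frac{s-6}{6\log\Lambda},\qquad\gamma=\frac{\Lambda^{-2H}}{100}.$$
Since $s\ge40\log\Lambda$ and $\log\Lambda\ge8$, we have
$$1+T/k\le H,\qquad 2H/N\le\varepsilon/16,\qquad\gamma\le\varepsilon/8,\qquad\Lambda^{-6H}=64\mu.\tag{1}$$
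Let $J=4/\mu$, and let $\Delta_j=3j(\delta_0+3\delta_1)$ for $1\le j\le J$.

**Step 1: Populations and noisy oracles.** Let $\xi$ be Laplace noise, with density $e^{-|t|/\tau}/(2\tau)$. Choose $\tau$ so that $\Pr[|\xi|>\delta_0/2]=\gamma$. For $h\in\mathcal P_d$ and $\Delta\ge0$, define $\mathcal D_{h,\Delta}$ by
$$x\sim U,\qquad y=h(x)+\Delta\zeta+\xi,\qquad\zeta\sim\mathrm{Bernoulli}(1/\Lambda),$$
with $x,\zeta,\xi$ independent.

Let $f$ agree with $h$ outside a set of measure at most $\varepsilon/2$. The *noisy oracle* for $f$ answers a query $x$ with $f(x)$ plus a fresh copy of $\xi$. Both guarantees of Definition 3.2 hold for this oracle and $\mathcal D_{h,\Delta}$.

To see this, add to $f$ an independent copy of $\xi$ on each cube of a grid, and let the mesh tend to $0$. The measure of the cubes with $|\xi|>\delta_0/2$ tends to $\gamma$ in probability. Since $\varepsilon/2+1/\Lambda+2\gamma<\varepsilon$, the resulting pair is admissible with probability tending to $1$. The run on this function can be coupled with the noisy run until two queries share a cube. The queries are distinct, so the probability of that event tends to $0$.

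Let $g_h(x^*)$ be the lower median of the output of $M$ on input $x^*$, with exact oracle $h$ and population $\mathcal D_{h,0}$. This run is the run with population $\mathcal D_{h,\Delta}$, conditioned on all $m$ variables $\zeta$ being zero. That event has probability at least $1/2$. So the output is within $\delta_1$ of $g_{\mathcal D_{h,\Delta}}(x^*)$ with probability at least $1-2\mu>1/2$, and the median is within $\delta_1$ of it too. Consequently, for every $h,\Delta,x^*$ and every $f$ as above, the run with the noisy oracle for $f$ and population $\mathcal D_{h,\Delta}$ satisfies
$$\Pr[|y^*-g_h(x^*)|>2\delta_1]\le\mu.\tag{2}$$

**Step 2: An auxiliary experiment.** Fix $\Delta\in\{\Delta_1,\dots,\Delta_J\}$ and a set $B\subseteq\mathcal X$. Draw the coefficients of $h$ independently from a Laplace law of scale $R$, where $R$ is chosen in Step 3. Draw $x_0,\dots,x_m\sim U$ independently. Define
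$$a_t=h(x_t)+\Delta\mathbf 1_B(x_t)+\xi_t\qquad(0\le t<T),$$
with independent noises $\xi_t$. Here $M$ receives the input $x_0$ and the samples $(x_t,a_t)_{1\le t\le m}$. Its queries are $x_{m+1},\dots,x_{m+q}$, and their answers are the corresponding $a_t$. It does not see $a_0$.

The *transcript* $\omega$ consists of the coins of $M$, the points $x_0,\dots,x_m$, and all the $a_t$. It determines the queries and the output. Let $d\omega$ be the law of the coins and of $x_0,\dots,x_m$, times Lebesgue measure on the $a_t$. For $b\in\{0,1\}^T$, put
$$\rho_\omega(b)=\mathbb E_h\prod_t\frac1{2\tau}\exp\Big(-\frac{|a_t-h(x_t)-\Delta b_t|}{\tau}\Big).$$
The density of $\omega$ is $\rho_\omega\big((\mathbf 1_B(x_t))_t\big)$. For each fixed $b$, integrating the $a_t$ in reverse order gives $\int\rho_\omega(b)\,d\omega=1$.

We use two random choices of $B$. With $u$ a standard Gaussian vector in $\mathbb R^N$, let
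$$B_{\rm thick}=\{x:|\langle u,\phi(x)\rangle|\le\Lambda\},\qquad B_{\rm thin}=\{x:|\langle u,\phi(x)\rangle|\le1/\Lambda\}.$$

**Step 3: Hiding the free points.** The queries may be nearly dependent without being dependent, so we first round them to a finite set of configurations.

Choose $\eta>0$ so small that, whenever $|\phi(x)-\phi(z)|<\eta$, each of the two random sets separates $x$ from $z$ with probability at most $\gamma2^{-T}/T$. For each tuple $z\in\mathcal X^T$ and each free point $w$ of the set $\{z_t\}$, fix a polynomial $p_{z,w}$ witnessing that $w$ is free. Let $V_z$ be the open set of tuples $x\in\mathcal X^T$ with
$$\max_t|\phi(x_t)-\phi(z_t)|<\eta,\qquad \Delta_J\sum_{w,t}|p_{z,w}(x_t)-p_{z,w}(z_t)|<\tau/4 .$$
Finitely many sets $V_z$ cover $\mathcal X^T$. Choose $R>4\Delta_J\sum_w\|p_{z,w}\|_1$ for all of these $z$, where $\|\cdot\|_1$ is the norm on coefficients. The same $R$ serves all $J$ values of $\Delta$.

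Given $\omega$, let $z$ be the first of these tuples with $(x_t)_t\in V_z$. Put
$$b^B_t=\mathbf 1[z_t\in B\text{ and }z_t\text{ is checked}].$$
Say that $B$ is *aligned* with $\omega$ if $\mathbf 1_B(x_t)=\mathbf 1_B(z_t)$ for all $t$. In that case, the polynomial $p=\sum_{w\in B\text{ free}}p_{z,w}$ satisfies
$$h(x_t)+\Delta\mathbf 1_B(x_t)=(h+\Delta p)(x_t)+\Delta b^B_t+\Delta\big(p(z_t)-p(x_t)\big).$$
Substituting $h+\Delta p$ for $h$ changes the prior density by a factor of at most $e^{1/4}$. Dropping the last term changes the product of noise densities by at most the same factor. So for aligned $B$,
$$\tfrac12\,\rho_\omega(b^B)\le\rho_\omega\big((\mathbf 1_B(x_t))_t\big)\le2\,\rho_\omega(b^B).\tag{3}$$

For fixed $\omega$, either random set fails to be aligned with probability at most $\gamma2^{-T}$. Both values of $\rho_\omega$ in (3) are at most $\sum_b\rho_\omega(b)$, whose integral is $2^T$. So under either density, the pairs $(u,\omega)$ that are not aligned have mass at most $\gamma$.

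Let $L$ be the span of $\phi(z_0)$ and the vectors $\phi(z_t)$ of the checked points, and let $\Pi_L$ be the orthogonal projection onto it. By Lemma 4.2 and (1), $\dim L\le H$. Put
$$\tilde\rho_\omega(B)=\rho_\omega(b^B)\,\mathbf 1[z_0\in B].$$
The quantities $\tilde\rho_\omega(B_{\rm thin})$ and $\tilde\rho_\omega(B_{\rm thick})$ are the values of one nonnegative function on $L$, at $\Lambda\Pi_Lu$ and at $\Lambda^{-1}\Pi_Lu$ respectively. The density of the first vector is everywhere at least $\Lambda^{-2\dim L}$ times that of the second. Therefore
$$\mathbb E_u\,\tilde\rho_\omega(B_{\rm thin})\ \ge\ \Lambda^{-2H}\,\mathbb E_u\,\tilde\rho_\omega(B_{\rm thick}).\tag{4}$$

**Step 4: The thick slab.** Let $\Omega$ be the set of transcripts such that $|y^*-a_0|\le\delta_1$ and the Gram matrix of $\phi(x_1),\dots,\phi(x_m)$ has operator norm at most $2$. By Lemma 4.3, the off-diagonal entries of this matrix have expected sum of squares at most $m^2/N$. So the second condition fails with probability at most $1/100$.

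Take $B=B_{\rm thick}$. Each point lies outside $B$ with probability at most $\Lambda^{-2}$. So, except with probability $(m+1+2/\varepsilon)\Lambda^{-2}$, we have $x_0,\dots,x_m\in B$ and $U(B)\ge1-\varepsilon/2$. On this event the experiment coincides with the accuracy experiment for the population $\mathcal D_{h+\Delta,0}$ and the noisy oracle for $h+\Delta\mathbf 1_B$, with test example $(x_0,a_0)$. By Step 1,
$$\Pr[\omega\in\Omega,\ x_0\in B]\ \ge\ 1-\varepsilon-\mu-\frac{m+1+2/\varepsilon}{\Lambda^2}-\frac1{100}\ \ge\ 0.7 .$$
By (3),
$$\int_\Omega\mathbb E_u\,\tilde\rho_\omega(B_{\rm thick})\,d\omega\ \ge\ \frac{0.7-\gamma}2\ \ge\ \frac14.\tag{5}$$

**Step 5: The thin slab.** Now take $B=B_{\rm thin}$. Call $B$ *sparse* if $U(B)\le\varepsilon/2$ and $B$ contains at most $4H$ of the points $x_1,\dots,x_m$.

Fix $\omega\in\Omega$ and condition the Gaussian $u$ on $\Pi_Lu$. Call $x$ *heavy* if $|\Pi_L\phi(x)|^2>1/2$. By Lemma 4.3, the heavy points have measure at most $2H/N$. By the Gram condition, $\sum_{t=1}^m|\Pi_L\phi(x_t)|^2\le2H$, so at most $4H$ sample points are heavy.

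If $x$ is not heavy, then $\langle u,\phi(x)\rangle$ has conditional variance at least $1/2$, so $x\in B$ with conditional probability at most $2/\Lambda$. Hence the conditional expectation of $U(B)$ is at most $2H/N+2/\Lambda\le\varepsilon/8$. Also, some sample point that is not heavy lies in $B$ with probability at most $2m/\Lambda\le1/4$. So $B$ is sparse with conditional probability at least $1/2$.

Since $\tilde\rho_\omega(B)$ depends only on $\Pi_Lu$, inequalities (3), (4) and (5) give
$$\Pr[\omega\in\Omega,\ x_0\in B,\ B\text{ sparse},\ |\xi_0|\le\delta_0]\ \ge\ \frac12\Big(\frac{\Lambda^{-2H}}8-\gamma\Big)-\gamma\ \ge\ \frac{\Lambda^{-2H}}{25}.$$
On this event, $|y^*-h(x_0)-\Delta|\le\delta_0+\delta_1$.

**Step 6: The attack.** Run $M$ on $x_0$ with the noisy oracle for $h+\Delta\mathbf 1_{B_{\rm thin}}$ and with true samples from $\mathcal D_{h,\Delta}$. Couple this run with the experiment of Step 5 by sharing all randomness except the new, independent variables $\zeta_1,\dots,\zeta_m$.

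The two runs coincide if $\zeta_t=\mathbf 1_B(x_t)$ for $1\le t\le m$. When $B$ is sparse, this has conditional probability at least $\Lambda^{-4H}/2$. So with probability at least $\Lambda^{-6H}/50$, we have both $U(B)\le\varepsilon/2$ and $|y^*-h(x_0)-\Delta|\le\delta_0+\delta_1$. By (2) and (1),
$$\Pr\big[\,|g_h(x_0)-h(x_0)-\Delta|\le\delta_0+3\delta_1\big]\ \ge\ \frac{64\mu}{50}-\mu\ >\ \frac1J .$$
This event concerns only $(h,x_0)$, whose law does not depend on $\Delta$. The events for $\Delta_1,\dots,\Delta_J$ are disjoint, which is a contradiction. ∎

## 5 Optimal Local Mitigators

### 5.1 Mitigation Along Rays

**Theorem 5.1.** *For $\varepsilon\le1/100$, there is a nonadaptive sample-free mitigator that is $(\varepsilon,\delta_0\to5(33n)^d\delta_0)$-secure with $s$ bits and makes $O(d\lceil s/\log(1/\varepsilon)\rceil)$ queries.*

*Proof.* We verify Fact 3.3. Draw $x\sim U$, and query $x^*+t_j(x-x^*)$ for $t_j=1-j/(6nd)$ and $0\le j\le3d$. Each query has density at most $t_j^{-n}\le2$ with respect to $U$. By Markov's inequality, at most $d$ queries are bad, except with probability $12\varepsilon$.

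Find a polynomial in $t$ of degree at most $d$ that is within $2\delta_0$ of at least $2d+1$ answers. Record its value at $0$, or record $0$ if there is none. If at most $d$ queries are bad, such a polynomial exists, and it is within $4\delta_0$ of the restriction of $h$ at $d+1$ of the $t_j$. By Lagrange interpolation, its error at $0$ is at most
$$4\delta_0\sum_{i=0}^d\frac{(6nd)^d}{i!\,(d-i)!}\le4(33n)^d\delta_0 .$$
The median of an odd number $r$ of repetitions fails with probability at most $(48\varepsilon)^{r/2}=\varepsilon^{\Omega(r)}$. ∎

### 5.2 Mitigation Along Random Curves

**Theorem 5.2.** *For every $n\ge2$ there are $c_n,C_n>0$ with the following property. For all $\mathcal X\subset\mathbb R^n$, all $d,s$ and all $\varepsilon\le c_n$, Algorithm 1 is $(\varepsilon,\delta_0\to e^{C_nd}\delta_0)$-secure with $s$ bits. It is nonadaptive and sample-free, and it makes at most $C_n(s+ds^{1-1/n})$ queries.*

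From here on, $c$ and $C$ denote positive constants that depend only on $n$. The next lemma takes the place of the correlated sampling lemma of [GSVV24].

**Lemma 5.3 (Curve Sampling).** *For every $x^*\in\mathcal X$ and every integer $K\ge2$, there is a random distribution $\mathcal Q$ on $\mathcal X$ with the following properties.*

1. **Dimension.** *The restriction of $\mathcal P_d$ to the support of $\mathcal Q$ always has dimension at most $CdK^{n-1}$.*
2. **Sampling.** *For each fixed $B$ with $U(B)\le c$, we have $\Pr[\mathcal Q(B)>1/16]\le e^{-cK^n}$.*
3. **Stability.** *For every outcome $\mathcal Q$, every $p\in\mathcal P_d$ with $\mathcal Q(|p|\le1)\ge1/2$ satisfies $|p(x^*)|\le e^{Cd}$.*

> **Algorithm 1: CurveMitigator$(x^*)$**
>
> 1. Draw $\mathcal Q$ as in Lemma 5.3, with $K=\lceil Cs^{1/n}\rceil$.
> 2. Query $f$ at $\lceil C(dK^{n-1}+s)\rceil$ independent points drawn from $\mathcal Q$.
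> 3. Find $\hat h\in\mathcal P_d$ that is within $2\delta_0$ of at least $7/8$ of the answers.
> 4. Output $\hat h(x^*)$, or $0$ if no such $\hat h$ exists.

*Proof of Theorem 5.2.* We verify Fact 3.3. Each of the following steps fails with probability at most $2^{-s}/3$.

- By Item 2, the bad set $B$ has $\mathcal Q(B)\le1/16$.
- Given this, Hoeffding's inequality shows that at most $1/8$ of the queries are bad.
- By Item 1, the conclusion of Fact 3.5 holds for $\mathcal P_d$ and $\mathcal Q$.

Suppose that all three hold. Then $h$ qualifies in Step 3, so $\hat h$ exists, and $|\hat h-h|\le4\delta_0$ at $3/4$ of the queries. Hence $\mathcal Q(|\hat h-h|\le4\delta_0)\ge1/2$. Item 3 gives $|\hat h(x^*)-h(x^*)|\le4e^{Cd}\delta_0$. ∎

#### 5.2.1 Construction of the Curve

**A periodic curve.** Put $b_j=j/n$ for $j<n$, and $b_n=0$. Define $F:\mathbb C^n\to\mathbb C^{n-1}$ by
$$F_j(\theta)=\cos\theta_j-\cos\theta_n-b_j,$$
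and let $\Sigma=\{F=0\}$. Writing $t=\cos\theta_n$, we have $\cos\theta_j=t+b_j$ on $\Sigma$. The real point $\theta^*=(\arccos b_j)_j$ lies on $\Sigma$.

The $2n$ numbers $\pm1-b_j$ are distinct, so at most one $\sin\theta_j$ vanishes at any point of $\Sigma$. The maximal minors of the Jacobian $F'$ are $\pm\prod_{j\ne i}\sin\theta_j$. Hence $\Sigma$ is a smooth complex curve.

The curve is also connected. Away from the values $t=\pm1-b_j$, it covers the $t$-plane, and its fiber is the product of the fibers of the maps $\theta_j\mapsto\cos\theta_j-b_j$. The two standard loops around $\pm1-b_j$ act trivially on all factors but the $j$-th. They act transitively on the $j$-th, because $\mathbb C\setminus\pi\mathbb Z$ is connected. So the monodromy is transitive.

On $\Sigma$, each $\cosh(\operatorname{Im}\theta_j)$ is comparable to $1+|t|$. The singular values of
$$A(\theta)=F'(\theta)/\cosh(\operatorname{Im}\theta_n)$$
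lie in $[c,C]$ on $\Sigma$. For large $|t|$ this follows from the minors. For bounded $|t|$ it follows from periodicity and compactness.

**A random perturbation.** Put $D=nK$, and consider the normalized Fejér kernel
$$\kappa(\theta)=\prod_{j=1}^n\Big(\frac{\sin(\theta_j/2n)}{K\sin(\theta_j/2D)}\Big)^2 .$$
It is a trigonometric polynomial of degree $K-1$ in each $\theta_j/D$. On $\mathbb R^n$ it is nonnegative, and its translates by $2\pi na$, for $a\in\mathbb Z_K^n$, sum to $1$. Also $\kappa(0)=1$, and $\kappa\ge3/4$ on a real ball around $0$ whose radius does not depend on $K$.

For independent uniform vectors $u_a\in[-1,1]^{n-1}$ and a small constant $\eta=\eta(n)$, let
$$G(\theta)=\eta\sum_{a\in\mathbb Z_K^n\setminus\{0\}}u_a\,\kappa(\theta-\theta^*-2\pi na).$$
Then $G(\theta^*)=0$, and $\|G(\theta)\|_\infty\le\eta$ for real $\theta$. All frequencies of $G$ are at most $1/n$ in each variable. So the maximum principle gives $\|G(\theta)\|_\infty\le\eta\, e^{\|\operatorname{Im}\theta\|_\infty}$ on $\mathbb C^n$.

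We now map $\Sigma$ into the curve $\{F=G\}$. For $\theta\in\Sigma$ and $y\in\mathbb C^{n-1}$ with $|y|\le1$, put
$$E(\theta,y)=\theta+A(\theta)^*y,\qquad\Phi(\theta,y)=\frac{(F-G)(E(\theta,y))}{\cosh(\operatorname{Im}\theta_n)} .$$
The part of $\Phi$ coming from $F$ has $C^2$ norm at most $C$. It vanishes at $y=0$, where its $y$-derivative is $AA^*\succeq cI$. By Cauchy's estimates, the part coming from $G$ has $C^2$ norm at most $C\eta$.

For small $\eta$, the implicit function theorem therefore applies with uniform constants. It gives a unique solution $y(\theta)$ of $\Phi=0$ in a ball of fixed radius, with $|y|+|dy|\le C\eta$. Define $\Psi(\theta)=E(\theta,y(\theta))$. For small $\eta$, this map has the following properties.

- It moves points by at most $1$, and changes lengths of tangent vectors by a factor of at most $2$.
- On its image, $F=G$ and $F'-G'$ has full rank.
- By uniqueness, it fixes $\theta^*$, maps real points to real points, and commutes with translations by $2\pi D\mathbb Z^n$.

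Fix a short closed arc $I\subset\Sigma\cap\mathbb R^n$ around $\theta^*$ and a small $r_0>0$, both depending only on $n$. Choose them so that $E$ maps $I\times\{y\in\mathbb R^{n-1}:|y|\le r_0\}$ diffeomorphically onto a tube $V$, of diameter less than $1$, on which $\kappa(\cdot-\theta^*)\ge3/4$. Finally, fix $\eta$ so small that also $|y(\theta)|\le r_0$.

**The distribution.** Choose $z_1,\dots,z_n\in\mathcal X-x^*$ to maximize $|\det(z_1,\dots,z_n)|$. By Cramer's rule, $\mathcal X-x^*\subseteq\sum_j[-1,1]z_j$. So the parallelepiped $x^*+\sum_j[0,1/n]z_j$, which lies in $\mathcal X$, has $U$-measure at least $(2n)^{-n}$. It is the image of $\mathbb R^n$ under
$$X(\theta)=x^*+\frac1{2n}\sum_j\Big(1-\cos\frac{\theta_j-\theta^*_j}{D}\Big)z_j .$$
Let $\mathcal Q$ be the law of $X(\Psi(\theta+2\pi na))$, where $\theta$ is uniform on $I$ and $a$ is uniform on $\mathbb Z_K^n\setminus\{0\}$. Note that $X(\Psi(\theta^*))=x^*$.

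#### 5.2.2 Proof of Lemma 5.3

**Dimension.** Use the $2n$ variables $\cos((\theta_j-\theta_j^*)/D)$ and $\sin((\theta_j-\theta^*_j)/D)$. They satisfy $n$ quadratic equations, and $F=G$ adds $n-1$ equations of degree at most $D$. This system has a Jacobian of full rank at the points coming from $\Psi(\Sigma)$. So these points lie on one-dimensional irreducible components. By Bézout's inequality, the degrees of those components sum to at most $2^nD^{n-1}$.

On an irreducible curve of degree $e$, a polynomial of degree at most $d$ with $de+1$ zeros vanishes identically. Since $X$ is affine in our variables, the dimension in Item 1 is at most $(d+1)2^nD^{n-1}$.

**Sampling.** Let $B'=X^{-1}(B)\subseteq\mathbb R^n/2\pi D\mathbb Z^n$. The map $X$ sends the uniform law on this torus to a product of arcsine laws on the parallelepiped. By absolute continuity, for every $\beta>0$ we have $\operatorname{vol}(B')\le\beta K^n$ once $U(B)$ is small enough in terms of $n$ and $\beta$.

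Let $Y_a$ be the fraction of $\theta\in I$ with $\Psi(\theta+2\pi na)\in B'$, and let $V_a=V+2\pi na$. We claim that every $S\subseteq\mathbb Z_K^n\setminus\{0\}$ satisfies
$$\mathbb E\prod_{a\in S}Y_a\le\prod_{a\in S}C\operatorname{vol}(B'\cap V_a).\tag{6}$$

Fix points $\theta_a\in I+2\pi na$ for $a\in S$, and fix $u_b$ for $b\notin S$. Write $y_a=y(\theta_a)$ and $\psi_a=E(\theta_a,y_a)$. Then
$$F(\psi_a)=\eta\sum_{b\neq0}R_{ab}u_b,\qquad R_{ab}=\kappa(\psi_a-\theta^*-2\pi nb).$$
The matrix $(R_{ab})_{a,b\in S}$ is nonnegative, with row sums at most $1$ and diagonal entries at least $3/4$. So its eigenvalues have modulus at least $1/2$. In particular, $(y_a)_{a\in S}$ determines $(u_a)_{a\in S}$. Differentiating gives
$$\partial_y\Phi(\theta_a,y_a)\,dy_a=\eta\sum_{b\in S}R_{ab}\,du_b .$$
Since $\|\partial_y\Phi\|\le C$, the injective map $(u_a)_{a\in S}\mapsto(y_a)_{a\in S}$ has Jacobian determinant at least $c^{|S|}$ in absolute value. Thus $(y_a)_{a\in S}$ has density at most $C^{|S|}$, and
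$$\Pr[\psi_a\in B'\text{ for all }a\in S]\le\prod_{a\in S}C\operatorname{vol}_{n-1}\{y:|y|\le r_0,\ E(\theta_a,y)\in B'\}.$$
Averaging over the $\theta_a$ and changing variables by $E$ proves (6).

The tubes $V_a$ are disjoint, and $2^Y\le1+Y$ on $[0,1]$. Expanding the product and using (6),
$$\mathbb E\,2^{\sum_aY_a}\le\mathbb E\prod_a(1+Y_a)\le e^{C\operatorname{vol}(B')}\le e^{C\beta K^n}.$$
Since $\sum_aY_a=(K^n-1)\mathcal Q(B)$, Markov's inequality proves Item 2 for small $\beta$.

**Stability.** Let $\Sigma_D=\Sigma/2\pi D\mathbb Z^n$, with the metric induced from $\mathbb C^n$. Its *core* is the compact set where $\min_j|\operatorname{Im}\theta_j|\le2$. Let $\lambda$ be $D^{-n}$ times the area measure on the core. Its total mass is at most $C$. Put $r=2+2/n$. The next lemma is proved in Appendix A.

**Lemma 5.4 (Sobolev inequality).** *Let $w$ be a compactly supported Lipschitz function on $\Sigma_D$. Suppose that $w$ vanishes on at least half of the total length of the arcs $I+2\pi na$, $a\in\mathbb Z_K^n\setminus\{0\}$. Then*
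$$\|w\|_{L^r(\lambda)}^2\le CD^{1-n}\int_{\Sigma_D}|\nabla w|^2 .$$

Let $p$ be as in Item 3. Fix a smooth function $\chi\ge0$ on $\mathbb R$ with $\chi(t)=|t|$ for $|t|\ge1$. On $\Sigma_D$, define
$$\varphi=\sum_j\chi(\operatorname{Im}\Psi_j),\qquad v=\ln|p\circ X\circ\Psi|-\frac{2d}D\,\varphi .$$
The quantity $|p(X(\theta))|$ is at most a multiple of $e^{(d/D)\|\operatorname{Im}\theta\|_\infty}$, so $v\to-\infty$ at infinity. For $k\ge0$, the function $w=\max(v-k,0)$ is therefore Lipschitz, with compact support away from the zeros of $p\circ X\circ\Psi$. It vanishes wherever $|p\circ X\circ\Psi|\le1$, so Lemma 5.4 applies to it.

Pull back the Euclidean metric by $\Psi$. Since $\Psi$ is a local diffeomorphism into a smooth complex curve, the functions $\operatorname{Im}\Psi_j$ are harmonic in this new metric. So is $\ln|p\circ X\circ\Psi|$, away from the zeros. The Laplacian of $\varphi$ is
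$$\nabla^2\varphi=\sum_j\chi''(\operatorname{Im}\Psi_j)\,|\nabla\operatorname{Im}\Psi_j|^2,$$
which is bounded by $C$ and vanishes outside the core. In the new metric, Green's formula gives
$$\int|\nabla w|^2=\int\langle\nabla w,\nabla v\rangle=\frac{2d}D\int w\,\nabla^2\varphi .$$
The two metrics are comparable, so in the original one $\int|\nabla w|^2\le CdD^{n-1}\|w\|_{L^1(\lambda)}$. The powers of $D$ cancel in Lemma 5.4, leaving
$$\|w\|_{L^r(\lambda)}^2\le Cd\,\|w\|_{L^1(\lambda)} .$$

Write $\ell(k)=\|w\|_{L^1(\lambda)}$ and $\alpha=2-2/r>1$. Hölder's inequality gives $\ell(k)^2\le\|w\|^2_{L^r(\lambda)}\,\lambda(v>k)^\alpha$. Hence
$$\ell(k)\le Cd\,\lambda(v>k)^\alpha .$$
In particular $\ell(0)\le Cd$. Also $\ell'(k)=-\lambda(v>k)$ almost everywhere. So $\ell^{1-1/\alpha}$ decreases at rate at least $cd^{-1/\alpha}$ while it is positive. It starts below $Cd^{1-1/\alpha}$, and so it vanishes at some $k\le Cd$.

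Thus $v\le Cd$ almost everywhere on the core, and by continuity at $\theta^*$. Since $\varphi(\theta^*)=n\chi(0)$, we conclude that $\ln|p(x^*)|\le Cd$. ∎

### 5.3 The Query Complexity

**Corollary 5.5.** *Let $\varepsilon\le1/100$ and $s\ge40\log(64/\varepsilon)$. Let $q^*$ be the least number of queries of a sample-free mitigator that is $(\varepsilon,\delta_0\to\delta_1)$-secure with $s$ bits for some finite $\delta_1$.*

1. *If $s,1/\varepsilon\le n^{a}$ for a fixed $a$, then $q^*=\Theta(ds/\log(1/\varepsilon))$.*
2. *If $n\ge2$ and $\varepsilon\le c_n$ are fixed, then $q^*=\Theta(s+ds^{1-1/n})$.*
3. *If $\varepsilon$ is fixed and $n\ge\log(s/\varepsilon)$, then $\Omega(ds/\log s)\le q^*\le O(ds)$.*

*Proof.* The upper bounds are Theorems 5.1 and 5.2. For the lower bounds, apply Theorem 4.1 with $D=O_a(1)$, $D=\lceil n(s/\varepsilon)^{1/n}\rceil$ and $D=\lceil\log(s/\varepsilon)\rceil$, respectively. ∎

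## 6 Future Directions

Two gaps remain. First, our bounds do not match when $n$ grows and $s$ is superpolynomial in $n$. For constant $\varepsilon$, a natural guess is
$$q^*=\Theta\Big(s+\min\Big\{ds^{1-1/n},\binom{n+d}{n}\Big\}\Big),$$
with constants independent of $n$. In fixed dimension, we also do not know the optimal dependence on $\varepsilon$, or how much labeled samples can help.

Second, Algorithm 1 is optimal in queries, but we have not given an efficient implementation of its fitting step. A numerically stable decoder for polynomials on the curves of Lemma 5.3 would supply one.

## Appendix A: Proof of the Sobolev Inequality

We prove Lemma 5.4. Put $\mathcal E=\int_{\Sigma_D}|\nabla w|^2$. For $a\in\mathbb Z_D^n$, let $w_a(\theta)=w(\theta+2\pi a)$, and let $W(a)$ be the mean of $w_a$ over $I$. We bound $W$ by Fourier analysis on $\mathbb Z_D^n$. The unbounded parts of $\Sigma$ control the low frequencies.

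**The unbounded parts.** Fix a large constant $\tau_0$. For $\operatorname{Im}\zeta\ge\tau_0$, the equation $\cos\theta_j=\cos\zeta+b_j$ has a holomorphic solution $\theta_j(\zeta)=\zeta+O(e^{-\operatorname{Im}\zeta})$ with a $2\pi$-periodic error term. For $\sigma\in\{\pm1\}^n$, the map $\Theta_\sigma(\zeta)=(\sigma_j\theta_j(\zeta))_j$ is conformal into $\Sigma$, and
$$\Theta_\sigma(\zeta+2\pi)=\Theta_\sigma(\zeta)+2\pi\sigma .$$
Let $S=\{0\le\operatorname{Re}\zeta<2\pi,\ \operatorname{Im}\zeta\ge\tau_0\}$, and let $S_0$ be its bottom edge. The last coordinate of $\Theta_\sigma$ is $\pm\zeta$, so $S$ embeds in $\Sigma/2\pi\mathbb Z^n$. By conformal invariance of the Dirichlet integral,
$$\sum_a\int_S|\nabla(w_a\circ\Theta_\sigma)|^2\le\mathcal E.\tag{7}$$

**Local estimates.** Since $\Sigma$ is connected, it has a connected, relatively compact, smooth subdomain $O$, depending only on $n$, that contains:

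- the arcs $I$, $I+2\pi e_j$ and $\Theta_\sigma(\overline{S_0})$, for all $j$ and $\sigma$;
- a representative modulo $2\pi\mathbb Z^n$ of each point of the core.

Let $\mathcal E_a=\int_O|\nabla w_a|^2$. The domain $O$ covers each point of $\Sigma/2\pi\mathbb Z^n$ at most $C$ times, so $\sum_a\mathcal E_a\le C\mathcal E$. The Poincaré, Sobolev and trace inequalities on the fixed two-dimensional domain $O$ give
$$\|w_a-W(a)\|_{L^r(O)}^2+\|w_a-W(a)\|^2_{L^2(\Gamma)}\le C\mathcal E_a\tag{8}$$
for each arc $\Gamma$ listed above.

**Fourier estimates.** For $\xi\in\mathbb Z^n\cap(-D/2,D/2]^n$, let
$$\widehat W(\xi)=D^{-n}\sum_aW(a)e^{-2\pi i\langle\xi,a\rangle/D}.$$
By (8), $|W(a+e_j)-W(a)|^2\le C\mathcal E_a$. Parseval's identity then gives
$$\sum_\xi\big(\|\xi\|_1/D\big)^2|\widehat W(\xi)|^2\le CD^{-n}\mathcal E.\tag{9}$$

Next fix $\sigma$, and let $\widehat w_\xi(\zeta)$ be the Fourier transform of $a\mapsto w_a(\Theta_\sigma(\zeta))$. With $\alpha_\xi=\langle\xi,\sigma\rangle/D$, we have
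$$\widehat w_\xi(\zeta+2\pi)=e^{2\pi i\alpha_\xi}\,\widehat w_\xi(\zeta).$$
So the frequencies of $\widehat w_\xi$ in $\operatorname{Re}\zeta$ lie in $\alpha_\xi+\mathbb Z$. If $|\alpha_\xi|\le1/2$, they all have modulus at least $|\alpha_\xi|$. Since $\widehat w_\xi$ vanishes for large $\operatorname{Im}\zeta$,
$$\int_S|\nabla\widehat w_\xi|^2\ \ge\ \int_S\Big(\alpha_\xi^2|\widehat w_\xi|^2+|\partial_{\operatorname{Im}\zeta}\widehat w_\xi|^2\Big)\ \ge\ |\alpha_\xi|\int_{S_0}|\widehat w_\xi|^2 .$$
By Parseval and (7), the left sides sum to at most $D^{-n}\mathcal E$. By Parseval and (8), $\sum_\xi\int_{S_0}|\widehat w_\xi-\widehat W(\xi)|^2\le CD^{-n}\mathcal E$. Therefore
$$\sum_{\xi:\,|\alpha_\xi|\le1/2}|\alpha_\xi|\,|\widehat W(\xi)|^2\le CD^{-n}\mathcal E.\tag{10}$$

For $\|\xi\|_1\le D/2$, use (10) with $\sigma$ a sign vector of $\xi$, so that $\alpha_\xi=\|\xi\|_1/D$. For the other $\xi$, use (9). Summing over the $2^n$ sign vectors,
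$$\sum_\xi\|\xi\|_1\,|\widehat W(\xi)|^2\le CD^{1-n}\mathcal E .$$

Give $\mathbb Z_D^n$ the uniform probability measure, and let $\overline W=\widehat W(0)$. Since $\frac12-\frac1r=\frac1{2n+2}$, the Hausdorff–Young and Hölder inequalities give
$$\|W-\overline W\|_r^2\le\Big(\sum_\xi\|\xi\|_1|\widehat W(\xi)|^2\Big)\Big(\sum_{\xi\ne0}\|\xi\|_1^{-n-1}\Big)^{1/(n+1)}\le CD^{1-n}\mathcal E.\tag{11}$$

**Conclusion.** By hypothesis, the functions $w_a$ vanish on subsets of $I$ of total length at least $cD^n$. By (8) and (11),
$$c\,\overline W^2\le D^{-n}\sum_a\int_I|w_a-\overline W|^2\le CD^{1-n}\mathcal E .$$
Finally, (8) and $2n/r=n^2/(n+1)\ge n-1$ give
$$\Big(D^{-n}\sum_a\|w_a-W(a)\|_{L^r(O)}^r\Big)^{2/r}\le CD^{-2n/r}\mathcal E\le CD^{1-n}\mathcal E .$$
The translates of $O$ cover the core. Writing $w_a=(w_a-W(a))+(W(a)-\overline W)+\overline W$ and applying the last three estimates proves the lemma. ∎
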